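# A Sharp Condition on the Neighborhood Function for Near-Optimality of All Finite-Width Minima of the "Neural-Gas" Cost Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural-gas rule is known to be a stochastic gradient descent on a rank-weighted cost function. This does not tell how high a descent may stop. For compactly supported data and positive nonincreasing neighborhood functions $h$, we bound the cost in terms of the best decrease obtainable by moving one reference vector by at most a fixed distance $r>0$. Call a state an $r$-local minimum if no such move lowers the cost. We show the following. 1) For a fixed $h$, all $r$-local minima are within a constant factor of the global minimum, for every such distribution on $\mathbb R^D$ and every $r$, if and only if $h$ decays, uniformly across scales, no faster than some power $k^{-\alpha}$ with $\alpha<(D+2)/D$. 2) If the support has covering numbers $O(\delta^{-d})$ and there are $N$ reference vectors, adding $N^{-2/d}/(k+1)$ to the usual $e^{-k/\lambda}$, with $\lambda$ fixed, gives every $r$-local minimum distortion $O(N^{-2/d})$. This is the optimal order in general. 3) Without the added term, three separated cubes produce minima of fixed width whose distortion is at least an inverse power of $\ln N$, for every choice of $\lambda$. The constants in 1) and 2) are independent of $N$, but depend on $r$ and on the data.**

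## I. Introduction

A vector quantizer replaces a data vector $v$, drawn from a distribution $P$ on $\mathbb R^D$, by the nearest of $N$ reference vectors $w=(w_1,\dots,w_N)$. Let $\rho_1(v)\le\dots\le\rho_N(v)$ be the distances $\|v-w_i\|$ in increasing order. The quality of the quantizer is measured by the distortion

$$E_{vq}(w)=\int\rho_1(v)^2\,dP(v).\tag{1}$$

For a compactly supported density, the smallest distortion is of order $N^{-2/D}$ [2, Theorem 6.2]. A descent on (1) need not come close to this value. On clustered data it can stop with too many reference vectors in some clusters and too few in others [6].

The neural-gas network, studied by Martinetz, Berkovich, and Schulten [1], addresses this difficulty by letting each input act on all reference vectors:

$$\Delta w_i=\epsilon\,h(k_i(v,w))\,(v-w_i).\tag{2}$$

Here $k_i$ counts the reference vectors closer to $v$ than $w_i$, and usually $h(k)=e^{-k/\lambda}$. We write $g_k=h(k-1)$ for the weight of the $k$th nearest vector and put

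$$E(w)=\frac12\int\sum_{k=1}^N g_k\,\rho_k(v)^2\,dP(v).\tag{3}$$

When ties have probability zero, this is the cost function of [1] without its normalizing factor. The theorem of [1] states that

$$\int h(k_i(v,w))(v-w_i)\,dP(v)=-\frac{\partial E}{\partial w_i}.\tag{4}$$

Identity (4) holds for good and bad neighborhood functions alike, and gives no bound on $E$ at the end of a descent. Cottrell *et al.* [3] proved that a batch version converges on finite data, and that its limit is a local minimum in the absence of ties. For online $K$-means, convergence to stationary points is proved in [4]. Neither result bounds the cost of the limit. The density law $P^{D/(D+2)}$ of [1] and its modifications [5] are derived in a continuum approximation.

Guarantees on the cost are known when reference vectors may be relocated over arbitrary distances. Fritzke's heuristic [7] relocates the vector whose removal costs least. Local search with unrestricted swaps gives constant-factor approximations for $K$-means [8], [9], and an approximation scheme in fixed dimension [10]. These methods jump across the gaps between clusters. Rank-weighted costs also occur in committee selection, where harmonic weights enforce proportional representation and admit approximation by linear programming [11].

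We ask whether the ranking itself can move enough reference vectors across the gaps when every move is much shorter than the gaps. To our knowledge, no earlier result determines for which $h$ this happens.

## II. A Global Inequality for the "Neural-Gas" Cost Function

Let $P$ be any Borel probability measure with compact support $V$. It need not have a density, and $V$ need not be connected. We assume that, for some $A\ge1$ and $d>0$,

$$\begin{gathered}\operatorname{diam}V\le1,\ \text{ and for each }0<\delta\le1,\ V\text{ has a partition}\\ \text{into at most }A\delta^{-d}\text{ Borel sets of diameter at most }\delta.\end{gathered}\tag{5}$$

After rescaling, every compact set satisfies (5) with $d=D$. For a submanifold or a fractal attractor, $d$ may be much smaller than $D$. Throughout, $g_1\ge\dots\ge g_N>0$.

Fix $0<r\le1$. An *$r$-move* replaces one reference vector $w_i$ by

$$w_i+\epsilon\,(y-w_i),\qquad\epsilon=\min\{1,\ r/\|y-w_i\|\},\tag{6}$$

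where $y$ is a point of $V$ or a reference vector. Let $G_r(w)\ge0$ be the supremum of the decreases of $E$ under $r$-moves, the null move included.

We call $w$ an *$r$-local minimum* if no displacement of a single $w_i$ by at most $r$ lowers $E$. Such a state has $G_r(w)=0$. Its reference vectors lie in the convex hull $\operatorname{conv}V$, because moving an exterior vector toward its projection on the hull shortens its distance to every data point.

The neighborhood function enters through a power mean of its values:

$$a=\frac{d+2}{d},\qquad\gamma=\frac1a,\qquad H_m=\Big(\frac1m\sum_{k=1}^m g_k^{\gamma}\Big)^{a},\qquad\Theta=\max_{m\le N}\frac{H_m}{g_m}.\tag{7}$$

In Appendix I we extend (4) to finite displacements. From this we prove that every state with reference vectors in $\operatorname{conv}V$ satisfies

$$E(w)\le\Gamma N\big(g_N+G_r(w)\big),\qquad\Gamma=(2A\Theta/r)^{c_dAr^{-d-1}},\tag{8}$$

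where $c_d$ depends only on $d$. Thus a state of high cost always admits a short move with a proportionate gain. This is a finite-step analog of Polyak's gradient inequality [13]. It holds for every $N$, uniformly over the distributions satisfying (5), and does not involve $D$.

For $h(k)=(k+1)^{-\alpha}$ we have $\Theta\le(1-\alpha/a)^{-a}$ if $0\le\alpha<a$, and $\Theta\le(1+\ln N)^a$ if $\alpha=a$. Since $E_{vq}\le2E/g_1$, every $r$-local minimum obeys

$$E_{vq}(w)\le\begin{cases}C\,N^{1-\alpha},&1<\alpha<a,\\ C\,N^{-2/d}(1+\ln N)^{C},&\alpha=a,\end{cases}\tag{9}$$

with $C$ depending only on $A,d,r,\alpha$. For $\alpha<a$ one may also let $r=(\ln N)^{-1/(d+2)}$ tend to zero, at the price of a factor $N^{o(1)}$.

For a fixed distribution the logarithm can be removed. Fix $\lambda>0$ and add a small tail to the usual neighborhood function:

$$h(k)=e^{-k/\lambda}+\frac{N^{-2/d}}{k+1}.\tag{10}$$

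The total weight of the tail tends to zero as $N\to\infty$. Nevertheless, for reference vectors in $\operatorname{conv}V$,

$$G_r(w)\le N^{-a}\quad\Longrightarrow\quad E_{vq}(w)\le2E(w)\le\Gamma'N^{-2/d},\tag{11}$$

where $\Gamma'$ depends only on $P,A,d,r,\lambda$.

The order $N^{-2/d}$ is optimal whenever all balls of radius $\rho$ have mass at most $A'\rho^d$. In that case $N$ balls of radius $(2A'N)^{-1/d}$ cover at most half of the mass.

## III. Sharpness on a Model Problem

The test distribution of [1] consists of separated squares. Distributions of this kind show that the threshold in (9) is exact.

In this section $d=D$ and $a=(D+2)/D$. Let $P_M$ be uniform on the union of the cubes

$$Q_j=[0,1]^D+15\sqrt D\,(j-1)e_1,\qquad j=1,\dots,M.\tag{12}$$

Call $w$ a *trap* if $E(w')\ge E(w)$ whenever $\|w'_i-w_i\|\le1$ for all $i$. A trap resists simultaneous displacements of all reference vectors by the side length of a cube. After rescaling to (5), it is an $r$-local minimum with $r$ independent of $N$.

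Appendix II shows that the following hold for all sufficiently large $N$.

1) If $h(k)=(k+1)^{-\alpha}$ with $\alpha>a$, and $\eta>0$, then for a suitable $M=M(D,\alpha,\eta)$ there is a trap with
$$E_{vq}\ge N^{-\eta}.\tag{13}$$

2) If $h(k)=(k+1)^{-a}$ and $M\ge2$, there is a trap with
$$E_{vq}\ge c\,N^{-2/D}(\ln N)^{2(M-1)/(D+2)},\qquad c=c(D,M)>0.\tag{14}$$

3) If $h(k)=e^{-k/\lambda}$ and $M=3$, then for every $\lambda>0$, which may depend on $N$, there is a trap with
$$E_{vq}\ge(\ln N)^{-C},\qquad C=C(D).\tag{15}$$

The exponent guaranteed by (9) therefore rises to the optimal value $2/D$ as $\alpha$ rises to $a$. Beyond that point, no positive exponent is valid for all distributions and all $r$. At $\alpha=a$, a logarithmic factor whose power grows as $r\to0$ is unavoidable. By (15), no tuning of $\lambda$ can replace the tail in (10).

The threshold is not special to power laws. Let $h$ be any positive nonincreasing function that does not depend on $N$. Appendix III shows that all $r$-local minima have cost $O(\min E)$, for every compactly supported $P$ on $\mathbb R^D$ and every $r>0$, exactly when

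$$g_k\le B\,(m/k)^{\alpha}g_m\quad\text{for all }k\le m,\quad\text{for some }B\text{ and some }\alpha<\frac{D+2}{D}.\tag{16}$$

A positive width $r$ is needed in these statements. Let $P$ be uniform on the four points $(\pm1,\pm1)$, let $h$ be strictly decreasing, and put

$$w_i=\Big(\frac{g_{N+1-i}-g_i}{g_{N+1-i}+g_i},\ 0\Big).$$

The first coordinates increase strictly with $i$ and lie in $(-1,1)$. The two left data points give $w_i$ the weight $g_i$, and the two right ones give it the weight $g_{N+1-i}$. There are no ties, and each $w_i$ is its weighted centroid. Hence $w$ is a strict local minimum of $E$. Its distortion is at least $1$ for every $N$.

## IV. "Gas-like" Balance Between Clusters

The following heuristic explains the threshold. It is not used in the proofs.

A $d$-dimensional cluster holding $m$ reference vectors has distortion about $m^{-2/d}$. Losing one vector therefore costs it at least about $m^{-a}$. A neighboring cluster holding $m'$ vectors attracts the nearest outside vector with weight $h(m')$. Transport continues as long as this attraction exceeds the loss.

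For $h(k)\approx k^{-\alpha}$ with $\alpha>a$, transport stops at $m'\approx m^{a/\alpha}$. The imbalance then compounds along a row of clusters. For $\alpha<a$, the loss is itself of order $h(m)$, so transport continues until $m'$ is comparable with $m$.

An arbitrary distribution has no distinguished clusters. The proof groups the reference vectors by their removal costs instead. It shows that these costs occupy a bounded number of levels, and that the ratio between consecutive levels is controlled by $\Theta$.

## V. On the Complexity of the Descent

Inequality (8) gives a guarantee from every initial state in $\operatorname{conv}V$. While $G_r(w)>g_N$, perform an $r$-move that gains at least $G_r(w)/2$. Any other steps that stay in $\operatorname{conv}V$ and do not increase $E$, such as the batch steps of [3], may be interleaved. At termination, $E\le2\Gamma Ng_N$.

Initially $E\le Ng_1/2$. As long as $E\ge2\Gamma Ng_N$, (8) gives $G_r\ge E/(2\Gamma N)$, so each move multiplies $E$ by at most $1-1/(4\Gamma N)$. Below that level at most $4\Gamma N$ further moves occur, since each gains at least $g_N/2$. The total number of moves is thus

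$$O\big(\Gamma N(1+\ln(g_1/g_N))\big).$$

For $h(k)=(k+1)^{-\alpha}$ with $1<\alpha<a$ and fixed $A,d,r$, this is $O(N\ln N)$.

For the function (10), use the stopping threshold $N^{-a}$. The initial cost is $O(1)$, so $O(N^a)$ moves reach the distortion in (11).

If $P$ is supported on $n$ data points, there are at most $N(n+N)$ candidate moves. A best one can then be found with polynomially many arithmetic operations in $n$, $N$, and $D$.

## VI. Discussion

The theorem of [1] identifies the function on which the neural gas descends. Inequality (8) bounds how high a descent with moves of length $r$ can stop on that function. Condition (16) describes exactly which fixed neighborhood functions keep this height within a constant factor of the minimum. The critical decay exponent $(D+2)/D$ is the reciprocal of the density exponent derived in [1].

Three limits should be noted. First, the constants are very large, and we do not know their true dependence on $r$ below the threshold. Unrestricted swaps [8]–[10] give far better constants. Second, Section V concerns moves whose gain is tested, and we do not claim that the unmodified online rule (2) reaches an $r$-local minimum. Third, the traps of Section III exist, but a particular annealing schedule may avoid them.

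## Appendix I

*Theorem 1:* Assume (5), $0<r\le1$, $g_1\ge\dots\ge g_N>0$, and $w_1,\dots,w_N\in\operatorname{conv}V$. Then (8) holds. For the neighborhood function (10), the implication (11) holds as well.

*Proof:* Put $G=G_r(w)$, $g_{N+1}=g_N$, and $\kappa=\max_{k\le N}g_k/g_{k+1}$. The letter $C$ denotes varying constants bounded by $(2A\kappa/r)^c$, where $c$ depends only on $d$. For $k<N$ we have $H_{k+1}^\gamma\ge g_k^\gamma/2$, and so $\kappa\le2^a\Theta$. Directly from (7),

$$g_u\le H_u\le(m/u)^aH_m\qquad(u\le m).\tag{17}$$

### A. Finite Displacements

Let $n(v,\rho)$ be the number of reference vectors in the closed ball of radius $\rho$ about $v$. Let $n^{(i)}(v,\rho)$ be the same count with $w_i$ omitted. Since $\rho<\rho_k(v)$ exactly when $n(v,\rho)<k$,

$$E(w)=\int\!\!\int_0^\infty\sum_{k=n(v,\rho)+1}^Ng_k\ \rho\,d\rho\,dP(v).$$

The sum equals $g_{n^{(i)}+1}\mathbf 1\{\rho<\|v-w_i\|\}$ plus a term independent of $w_i$. Hence, if $w'$ is obtained by moving $w_i$ to any $x\in\mathbb R^D$,

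$$E(w')-E(w)=\int\!\!\int_{\|v-w_i\|}^{\|v-x\|}g_{n^{(i)}(v,\rho)+1}\,\rho\,d\rho\,dP(v).\tag{18}$$

This identity holds for every state and needs only compact support. If ties have probability zero, differentiating it at $x=w_i$ gives (4).

All distances within $\operatorname{conv}V$ are at most $1$. For $x\in\operatorname{conv}V$, define an insertion gain and a removal cost by

$$\psi(x)=\int\!\!\int_{\|v-x\|}^1g_{n(v,\rho)+1}\,\rho\,d\rho\,dP,\qquad L_i=\int\!\!\int_{\|v-w_i\|}^1g_{n(v,\rho)}\,\rho\,d\rho\,dP.$$

The comparison of such quantities is familiar from [7]–[9]. Since $n^{(i)}\le n$, (18) gives $E(w')-E(w)\le L_i-\psi(x)$. With $\ell_i=L_i+G$, it follows that

$$\psi(x)\le\ell_i\quad\text{whenever an }r\text{-move takes }w_i\text{ to }x.\tag{19}$$

We number the reference vectors so that $\ell_1\ge\dots\ge\ell_N$.

### B. Attraction by a Cell of Data

Put $\sigma=r/12$. Partition $V$ as in (5) into cells of diameter at most $\sigma$, and discard those of mass zero. There remain $K\le A\sigma^{-d}$ cells $V_b$, with masses $p_b>0$. Choose $c_b\in V_b$. We claim that

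$$\ell_j\ge\sigma^2p_b\,g_{n(c_b,R)+1}\quad\text{if }3\sigma\le R\le1\text{ and }\|w_j-c_b\|\le R+9\sigma.\tag{20}$$

The $r$-move of $w_j$ toward $c_b$ ends at a point $x$ with $\|x-c_b\|\le R-3\sigma$. For $v\in V_b$ and $R-2\sigma\le\rho\le R-\sigma$, we have $\rho\ge\|v-x\|$, $\rho\ge\sigma$, and $n(v,\rho)\le n(c_b,R)$. Restricting the integral for $\psi(x)$ to this region and applying (19) proves (20).

### C. From Removal Costs to the Total Cost

The next estimate is a rank-weighted form of the insertion argument behind the "micro–macro" inequalities of quantization theory [12].

*Lemma 1:* If $\psi\le\Lambda$ on $V_b$, then for $k\le N$,

$$\nu_k:=\int_{V_b}\int_0^1\mathbf 1\{n(v,\rho)<k\}\,\rho\,d\rho\,dP\le C\,p_b^\gamma(\Lambda/g_k)^{1-\gamma}.$$

*Proof:* Fix $0<\rho\le1$ and partition $V$ into at most $A(4/\rho)^d$ pieces of diameter at most $\rho/4$. Suppose a piece $S$ contains a point $v_0\in V_b$ with $n(v_0,\rho)<k$. Then $n(v,t)<k$ for all $v\in S$ and $\rho/4\le t\le3\rho/4$. Therefore

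$$\Lambda\ge\psi(v_0)\ge P(S)\,g_k\,\rho^2/4.$$

Summing over these pieces gives

$$P\{v\in V_b:n(v,\rho)<k\}\le\min\{p_b,\,B\rho^{-d-2}\},\qquad B=4^{d+1}A\Lambda/g_k.$$

The integral of the right side against $\rho\,d\rho$ over $(0,\infty)$ is $(\frac12+\frac1d)\,p_b^\gamma B^{1-\gamma}$. ∎

The contribution of $V_b$ to $E$ is $\sum_kg_k\nu_k$. If some reference vector is within $5\sigma$ of $c_b$, then $\psi\le\ell_1$ on $V_b$ by (19). The contribution is then at most $CNH_N^\gamma\ell_1^{1-\gamma}$.

Otherwise, let $s>5\sigma$ be the distance from $c_b$ to the nearest reference vector. Taking $R=s-\sigma$ in (20) gives $p_bg_1\le\ell_1/\sigma^2$. The contribution is then at most $Np_bg_1/2\le CN\ell_1$.

Summing over the cells, we obtain

$$E(w)\le CN(\ell_1+H_N).\tag{21}$$

It remains to bound $\ell_1$.

### D. The Removal Costs Occupy Few Levels

Call $i$ *heavy* if $\ell_i\ge2G$. The heavy indices form an initial segment of $1,\dots,N$ and satisfy $\ell_i\le2L_i$. Let $L_i^b$ be the part of $L_i$ coming from $v\in V_b$. For each heavy $i$, choose a cell $b=b(i)$ with

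$$L_i^b\ge\ell_i/(2K),\tag{22}$$

and put $s_i=\|w_i-c_{b(i)}\|$. Call $i$ *near* if $s_i\le5\sigma$, and *far* otherwise.

*Lemma 2:* Let $C_1=\max\{2\kappa,K/\sigma^2\}$. If $i$ is heavy and $\|w_j-c_{b(i)}\|\le\max\{s_i,5\sigma\}+\sigma$, then $\ell_i\le C_1\ell_j$.

*Proof:* If $i$ is near, then $\|w_j-w_i\|\le11\sigma<r$. By (19),

$$\ell_j\ge\psi(w_i)\ge L_i/\kappa\ge\ell_i/(2\kappa).$$

Now let $i$ be far, and let $b=b(i)$, $v\in V_b$, and $\rho\ge\|v-w_i\|$. The ball of radius $\rho$ about $v$ contains the ball of radius $s_i-2\sigma$ about $c_b$. It also contains $w_i$, which lies outside that smaller ball. Thus $n(v,\rho)\ge n(c_b,s_i-2\sigma)+1$, and (20) with $R=s_i-2\sigma$ gives

$$p_b\,g_{n(v,\rho)}\le\ell_j/\sigma^2.\tag{23}$$

Integration gives $L_i^b\le\ell_j/(2\sigma^2)$. The claim follows from (22). ∎

Group the heavy indices into *classes* according to the pair $(b(i),\lfloor s_i/\sigma\rfloor)$. By Lemma 2, the values $\ell_i$ within a class differ by a factor of at most $C_1$. The number $J$ of classes satisfies

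$$J\le K(1+1/\sigma)\le13\cdot12^dAr^{-d-1}.\tag{24}$$

### E. Few Reference Vectors Have a Large Removal Cost

*Lemma 3:* If $m$ is heavy, there is an $i\le m$ such that $\ell_m\le C\,p_{b(i)}H_m$.

*Proof:* There is a set $U\subseteq\{1,\dots,m\}$ of size $u\ge m/(2K)$ whose members share one cell $b$ and are either all far or all near.

*Far case.* Put $\delta=\sigma^2/(8K)$. Partition $V$ into $K'\le A\delta^{-d}$ nonempty pieces of diameter at most $\delta$, and choose a point $y$ in each.

For a fixed $y$, fewer than $u/K'$ indices $i$ satisfy $n(y,\|y-w_i\|)<u/K'$. Indeed, the ball belonging to the farthest such vector contains all of them. Hence some $i\in U$ satisfies

$$n(y,\|y-w_i\|)\ge u':=\lceil u/K'\rceil\quad\text{for every chosen }y.$$

Split the radial integral in $L_i^b$ at $\|v-w_i\|+2\delta$. By (23) with $j=i$, the lower part is at most $2\delta\ell_i/\sigma^2=\ell_i/(4K)$.

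In the upper part, let $y$ be the chosen point of the piece containing $v$. The ball of radius $\rho$ about $v$ contains the ball of radius $\|y-w_i\|$ about $y$. So $n(v,\rho)\ge u'$, and the upper part is at most $p_bg_{u'}/2$. By (22) and (17),

$$\ell_m\le\ell_i\le2Kp_bg_{u'}\le Cp_bH_m.$$

*Near case.* Put $\Lambda=\min_{i\in U}\ell_i\ge\ell_m$. Every point of $V_b$ is within $6\sigma$ of every $w_i$ with $i\in U$. Hence $\psi\le\Lambda$ on $V_b$ by (19), and Lemma 1 applies.

A ball containing $n\ge1$ reference vectors contains at most $\min\{n,u\}$ members of $U$. Moreover,

$$\min\{n,u\}\,g_n\le ug_u+\sum_{k=1}^{u-1}k(g_k-g_{k+1})\mathbf 1\{n\le k\}.$$

For $n\ge u$ this follows from monotonicity. For $n<u$, write $g_n-g_u$ as a telescoping sum. Summing (22) over $U$ therefore gives

$$\frac{u\Lambda}{2K}\le\sum_{i\in U}L_i^b\le\frac{p_bug_u}{2}+\sum_{k=1}^{u-1}k(g_k-g_{k+1})\nu_{k+1}.$$

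By the definition of $\kappa$ and the concavity of $t^\gamma$,

$$(g_k-g_{k+1})g_{k+1}^{\gamma-1}\le\kappa(g_k-g_{k+1})g_k^{\gamma-1}\le a\kappa\,(g_k^\gamma-g_{k+1}^\gamma).$$

Summation by parts gives $\sum_{k<u}k(g_k^\gamma-g_{k+1}^\gamma)\le uH_u^\gamma$. Lemma 1 now yields

$$\Lambda\le Kp_bg_u+C(p_bH_u)^\gamma\Lambda^{1-\gamma}.$$

One of the two terms on the right is at least $\Lambda/2$. In either case $\Lambda\le Cp_bH_u\le Cp_bH_m$, by (17). ∎

### F. Consecutive Levels Are Comparable

*Lemma 4:* If $m<N$ is heavy, then either $\ell_m\le C_1\ell_{m+1}$, or there is a cell $b$ with

$$\ell_m\le Cp_bH_m\quad\text{and}\quad\ell_{m+1}\ge\sigma^2p_bg_{m+1}.\tag{25}$$

*Proof:* Suppose $\ell_m>C_1\ell_{m+1}$. Take $i\le m$ and $b=b(i)$ from Lemma 3, which gives the first inequality.

By Lemma 2, each $w_j$ within $6\sigma$ of $c_b$ satisfies $\ell_j\ge\ell_i/C_1>\ell_{m+1}$, and so $j\le m$. Among the indices $j>m$, choose one for which $s=\|w_j-c_b\|$ is smallest. Then $s>6\sigma$ and $n(c_b,s-\sigma)\le m$. Taking $R=s-\sigma$ in (20) gives

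$$\ell_{m+1}\ge\ell_j\ge\sigma^2p_bg_{m+1}.\qquad∎$$

The same mass $p_b$ appears in both parts of (25), so it cancels in the ratio $\ell_m/\ell_{m+1}$. This is why (8) needs no lower bound on the masses of the cells.

### G. Conclusion

Put $\ell_{N+1}=H_N$ as a convention. We have $H_m/g_{m+1}\le\kappa\Theta$. Lemma 4, together with Lemma 3 for $m=N$, therefore gives

$$\ell_m\le C\Theta\,\ell_{m+1}\quad\text{for every heavy }m.\tag{26}$$

Put $m_0=0$. As long as $m_t<N$ and $m_t+1$ is heavy, let $m_{t+1}$ be the largest index in the class of $m_t+1$. No class is used twice, so this process stops at some $T\le J$. By construction,

$$\ell_{m_t+1}\le C_1\ell_{m_{t+1}}\quad(t<T),\qquad\ell_{m_T+1}\le\max\{2G,H_N\}.\tag{27}$$

Alternating (26) and (27) gives $\ell_1\le(C\Theta)^J\max\{2G,H_N\}$. Insert this into (21), and use (24), $H_N\le\Theta g_N$, and $\kappa\le2^a\Theta$. This proves (8).

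Now let $h$ be given by (10), and let $C'$ denote constants depending only on $P,A,d,r,\lambda$. Here $\kappa\le\max\{2,e^{1/\lambda}\}$. Since $t^\gamma$ is subadditive and $2\gamma/d=1-\gamma$,

$$\sum_{k\le m}g_k^\gamma\le\frac1{1-e^{-\gamma/\lambda}}+\frac{(m/N)^{1-\gamma}}{1-\gamma}\le C'.$$

Thus $H_m\le C'm^{-a}$. Also $g_{m+1}\ge N^{-a}\,N/(2m)$ for $m<N$.

Put $x_m=N^a\ell_m$. The cells do not depend on $N$ or $w$, and $\min_bp_b>0$. Hence (25) implies $x_m\le C'(N/m)^a$ and $N/m\le C'x_{m+1}$. In both alternatives of Lemma 4, and for $m=N$ by Lemma 3, we obtain

$$1+x_m\le C'(1+x_{m+1})^a\quad\text{for every heavy }m.$$

If $G\le N^{-a}$, the last value in (27) satisfies $x_{m_T+1}\le C'$. At most $J$ applications of the preceding inequality and (27) give $x_1\le C'$. By (21), $E\le C'N^{1-a}=C'N^{-2/d}$. Since $g_1\ge1$, this proves (11). ∎

## Appendix II

In this appendix and the next, $a=1+2/D$ and

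$$F_n=n^{-a}\sum_{k=1}^nk^{2/D}g_k.$$

*Lemma 5:* There are constants $B_0,c>0$, depending only on $D$ and $M$, with the following property. Suppose positive integers $N_1,\dots,N_M$ with sum $N$ satisfy

$$F_{N_j}\ge B_0\,g_{N_l+1}\quad\text{whenever }|j-l|=1.\tag{28}$$

Then $P_M$ has a trap with exactly $N_j$ reference vectors within $2\sqrt D$ of the center $z_j$ of $Q_j$, for each $j$. It satisfies

$$E_{vq}\ge c\,N_1^{-2/D},\qquad E\ge c\,N_1F_{N_1}.\tag{29}$$

*Proof:* Let $X_j$ be the closed ball of radius $3\sqrt D$ about $z_j$. Assign $N_j$ reference vectors to $X_j$, and let $w$ minimize $E$ over this compact set of states.

Fix $j$ and put $t_k=\frac12\big(k/(2N_j)\big)^{1/D}$ for $0\le k\le N_j$. Only vectors in $X_j$ can be within distance $1$ of $Q_j$. Therefore

$$\int_{Q_j}n(v,t_k)\,dv\le N_j(2t_k)^D=k/2.$$

By Markov's inequality, for $1\le k\le N_j$,

$$n(v,t_k)<k\quad\text{on at least half of }Q_j.\tag{30}$$

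On that half, $\rho_k(v)>t_k$. Taking $j=1$ gives (29).

Suppose some $w_i\in X_j$ has $\|w_i-z_j\|>2\sqrt D$. Move it to a uniformly random point $x\in Q_j$. We use (18) to compare the gain on $Q_j$ with the loss on the other cubes.

For $v\in Q_j$ we have $\|v-w_i\|\ge\max\{1,\|v-x\|\}$. For $\rho\le1$, the event $\|v-x\|\le\rho$ has probability at least $c\rho^D$. By (30), the expected gain on $Q_j$ is at least

$$c\sum_{k=1}^{N_j}g_k\int_{t_{k-1}}^{t_k}\rho^{D+1}d\rho\ \ge\ c'N_j^{-a}\sum_{k=1}^{N_j}g_k\big(k^a-(k-1)^a\big)\ \ge\ c'F_{N_j}.$$

For $v\in Q_l$ with $l<j$, every point of $X_{j-1}$ is closer to $v$ than every point of $X_j$. Hence $n^{(i)}(v,\rho)\ge N_{j-1}$ throughout the range of integration in (18). The same holds with $N_{j+1}$ for $l>j$. The loss on the other cubes is therefore at most $C(D,M)\max_{|l-j|=1}g_{N_l+1}$.

If $B_0$ is large enough, (28) makes the expected gain exceed the loss. This contradicts minimality. So every reference vector is within $2\sqrt D$ of its center. Displacements of length at most $1$ then keep all vectors in their balls $X_j$, and $w$ is a trap. ∎

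*Theorem 2:* Under the conditions listed in Section III, and for all sufficiently large $N$, there are traps satisfying (13), (14), and (15), respectively. In (15), the required size of $N$ depends only on $D$.

*Proof:* 1) Choose $\theta$ with $a/\alpha<\theta<1$. Put $N_j=\lceil N^{\theta^{M-j}}\rceil$ for $j<M$, and let $N_M$ be the remainder. For $|l-j|=1$ we have $N_l\ge cN_j^\theta$, so

$$g_{N_l+1}=O(N_j^{-\alpha\theta})=o(N_j^{-a}).$$

Since $F_n\ge n^{-a}$, (28) holds for large $N$. By (29), $E_{vq}\ge cN^{-2\theta^{M-1}/D}$. Choosing $M\ge2$ with $2\theta^{M-1}/D<\eta$ proves (13).

2) Now $F_n\ge n^{-a}\ln n$. Put $t=(2B_0/\ln N)^{1/a}$ and $N_j=\lceil Nt^{M-j}\rceil$ for $j<M$, and let $N_M$ be the remainder. For $|l-j|=1$ we have $N_l\ge(1-o(1))\,tN_j$. Hence

$$g_{N_l+1}\le(1+o(1))\frac{N_j^{-a}\ln N}{2B_0},\qquad F_{N_j}\ge(1-o(1))N_j^{-a}\ln N.$$

So (28) holds for large $N$, and (29) gives (14).

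3) Put $q=\lceil\lambda\rceil$ and $N_1=q\lceil(a+1)\ln\ln N\rceil$. Since $g_k\ge e^{-1}$ for $k\le q$, we have $F_n\ge c(q/n)^a$ for $n\ge q$.

Suppose first that $N\ge3N_1$. Put

$$N_2=\min\{\lfloor N/3\rfloor,\ q\lceil(a+1)\ln N\rceil\},\qquad N_3=N-N_1-N_2.$$

Then $N_1\le N_2\le N_3$, and every $g_{N_l+1}$ is at most $(\ln N)^{-a-1}$. Both $F_{N_1}$ and $F_{N_2}$ are at least $c(\ln N)^{-a}$. If $N_2=\lfloor N/3\rfloor$, the same bound holds for $F_{N_3}$, because $N_3\le5N_2$. Otherwise $g_{N_2+1}\le N^{-a-1}$, while $F_{N_3}\ge cN^{-a}$. Thus (28) holds for large $N$, uniformly in $\lambda$, and Lemma 5 provides a trap.

If $N<3N_1$, take a global minimizer of $E$, which is also a trap.

For $\lambda<1$ we have $q=1$. The first case then applies for large $N$, and (29) proves (15).

For $\lambda\ge1$ we have $q\le2\lambda$, so $\tau:=e^{-3N_1/\lambda}\ge(\ln N)^{-C}$. Freeze the ranks at the trap, breaking ties by index. By the rearrangement inequality, the resulting quadratic function is at least $E$ everywhere and equals $E$ at the trap (compare [3]). The trap is therefore a local minimum of this quadratic, and each $w_i$ is its weighted centroid.

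In both cases above, each $w_i$ either has first coordinate at least $1$, or receives a weight in $[\tau,1]$ from every $v\in Q_1$. With such weights, the weighted mean of the first coordinate over $Q_1$ is at least $\tau/2$. On the other cubes the first coordinate exceeds $1$. Hence every $w_i$ has first coordinate at least $\tau/2$.

The data with first coordinate at most $\tau/4$ have mass $\tau/12$, and lie at distance at least $\tau/4$ from all reference vectors. Thus $E_{vq}\ge\tau^3/192$, which proves (15). ∎

## Appendix III

*Theorem 3:* Let $h$ be a positive nonincreasing function on $\{0,1,2,\dots\}$, independent of $N$. The following are equivalent.

1) For every compactly supported $P$ on $\mathbb R^D$ and every $r>0$, there is a constant $C$ such that $E(w)\le C\min E$ for all $N$ and all $r$-local minima $w$.

2) For the two-cube distribution $P_2$, there is a constant $C$ such that $E(w)\le C\min E$ for all $N$ and all traps $w$.

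3) Condition (16) holds.

*Proof:* *3) implies 1).* Rescale so that (5) holds with $d=D$, and decrease $r$ if necessary so that $r\le1$. We may assume $\alpha\ge0$. Then (16) gives $\Theta\le B(1-\alpha/a)^{-a}$ for all $N$. By (8), every $r$-local minimum has $E\le\Gamma Ng_N$, with $\Gamma$ bounded independently of $N$.

On the other hand, every state satisfies

$$E\ge\frac{g_N}2\sum_i\int\|v-w_i\|^2\,dP\ge\frac{Ng_N}2\operatorname{Var}P,$$

where $\operatorname{Var}P$ is the mean squared distance to the mean. This proves 1) if $\operatorname{Var}P>0$. If $P$ is a point mass, every $r$-local minimum has cost zero.

*1) implies 2).* Every trap is a $1$-local minimum.

*2) implies 3).* We first show that $F_n/g_n$ is bounded. Suppose instead that $R=F_n/g_n\to\infty$ along a sequence of $n$. Put

$$t=\lfloor R^{1/(2a)}\rfloor,\qquad N_1=n,\qquad N_2=tn,\qquad N=(t+1)n.$$

Then $F_{N_1}=Rg_n$ and $F_{N_2}\ge t^{-a}F_n\ge\sqrt R\,g_n$. So (28) holds for large $R$, and Lemma 5 gives a trap with $E\ge c\,nF_n$.

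For comparison, place a regular grid of $\lfloor(N/2)^{1/D}\rfloor^D$ reference vectors in each cube, and place the remaining vectors anywhere in the cubes. Then $\rho_k(v)\le C(k/N)^{1/D}$ for all $k\le N$ and all $v$ in the cubes. Splitting the sum at $k=n$ gives

$$\min E\le C\sum_{k=1}^Ng_k(k/N)^{2/D}\le C\,nF_n\Big((t+1)^{-2/D}+\frac{t+1}R\Big)=o(nF_n).$$

This contradicts 2).

Hence $F_n\le Bg_n$ for all $n$, for some $B\ge1$. Put $S_n=\sum_{k\le n}k^{a-1}g_k$. Then

$$S_n\le Bn^ag_n=Bn(S_n-S_{n-1}),$$

so $S_{n-1}\le e^{-1/(Bn)}S_n$. Multiplying these inequalities gives $S_k\le(2k/m)^{1/B}S_m$ for $k\le m$. Monotonicity of $g$ gives $S_k\ge g_kk^a/a$. Therefore

$$g_k\le2^{1/B}aB\,(m/k)^{a-1/B}g_m,$$

which is (16) with $\alpha=a-1/B$. ∎
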